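# GLOBAL MINIMIZATION AT AN ALGEBRAIC RATE IN PLANAR ELECTRICAL IMPEDANCE TOMOGRAPHY WITH A FIXED NUMBER OF CAUCHY PAIRS

Claude

*Autonomous unpublished manuscript*

*We consider the least squares problem of electrical impedance tomography in a convex polygon. The data are a fixed number of piecewise linear Cauchy pairs, not necessarily consistent, and the conductivities are measurable functions between two given positive bounds. Carrillo and Gómez gave a finite element descent algorithm whose accumulation points, when they exist, are stationary. We construct a finite element algorithm for which the misfit converges to its global infimum, without regularization or compactness assumptions. After $W$ arithmetic operations, the misfit exceeds that of any conductivity staying a fixed distance inside the bounds by at most $CW^{-\beta}$. The constants $C,\beta>0$ are not explicit. They depend on the domain, the data, the bounds and that distance.*

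**Keywords** Dynamic programming; Electrical impedance tomography; Finite elements; Global optimization; H-convergence; Least squares.

**Mathematics Subject Classification** 65N21; 90C26; 65N30; 35R30.

## 1. INTRODUCTION

In electrical impedance tomography (EIT), currents are driven through the boundary of a body, and the resulting boundary voltages are used to estimate its conductivity. Let $\Omega\subset\mathbb R^2$ be the body and $\Gamma$ its boundary. A conductivity $\varepsilon$ and currents $\psi_i$ of zero mean generate potentials $u_i$ through

$$\operatorname{div}(\varepsilon\nabla u_i)=0\ \text{ in }\Omega,\qquad \varepsilon\frac{\partial u_i}{\partial n}=\psi_i\ \text{ on }\Gamma,\qquad i=1,\dots,N.\tag{1}$$

Given measured voltages $\varphi_i$, the output least squares method minimizes over $\varepsilon$ the $L^2(\Gamma)$ distance between the $u_i$ and the $\varphi_i$. This problem is nonconvex, and bounded sets of conductivities are not compact.

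Carrillo and Gómez [8] combine descent iterations on successively finer meshes with Wolfe's conditions for the continuous problem. Their global convergence result says that every $L^\infty$ accumulation point of the iterates is stationary. It does not provide an accumulation point, global optimality or a rate, and its tests involve the gradient of the continuous functional. The finite element convergence theories in [10, 11, 19] concern regularized functionals and take the discrete minimizers as given.

Stronger conclusions are known when the number of unknowns is fixed. With sufficiently many measurements, Harrach reformulated the problem as a convex semidefinite program [16]. He also gave a globalized solver for exact data, assuming Lipschitz stability [17]. Brojatsch, Harrach and Wagner [7] use outer approximation after a dimension reduction, and Zhu, Zhong and Harrach [28] recover the values on known inclusions by convex optimization. For two radial unknowns and two exact measurements, spurious critical points are excluded in [1]. Carleman convexification [21] works with a different, semi-discrete formulation. We know of no earlier polynomial bound on the cost of global minimization over measurable conductivities.

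Here we prove such a bound for every fixed $N$, relative to conductivities that stay inside the prescribed bounds. The algorithm has two stages. Dynamic programming first finds a best-fitting coarse model, which satisfies Ohm's law up to a small fixed relative error in each interior cell of a graded mesh. Local descent then removes this error and leaves the boundary values almost unchanged.

Section 2 states the result, and Section 3 proves a doubling inequality. Section 4 constructs and computes the coarse models. Section 5 provides descent directions, which Section 6 uses to correct a model. The algorithm and the proof of the theorem are in Section 7, and Section 8 contains conclusions.

### Standing Hypotheses

As in [8], $\Omega$ is a bounded convex polygon and $\varphi_i,\psi_i$ are continuous and piecewise linear on $\Gamma$. The data need not come from a conductivity. We may assume that the $\psi_i$ are linearly independent. Indeed, an orthogonal recombination of the pairs preserves the misfit and turns redundant currents into zero currents, which contribute constants.

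Cost means the number of real arithmetic operations, including comparisons, square roots and roundings.

## 2. THE LEAST SQUARES PROBLEM AND ITS DISCRETIZATION

Write $u=(u_1,\dots,u_N)^\top$, and similarly $\varphi$ and $\psi$. For $0<a<b$, let
$$M(a,b)=\{\varepsilon\in L^\infty(\Omega):a\le\varepsilon\le b\}.$$
We consider

$$\inf_{\varepsilon\in M(a,b)}J(\varepsilon),\qquad J(\varepsilon)=\frac12\int_\Gamma|u-\varphi|^2\,dS,\tag{2}$$

where $u$ solves (1) and $\int_\Gamma(u-\varphi)\,dS=0$. This normalization minimizes the misfit over additive constants.

Fix a triangulation $\tau_0$ of $\Omega$ that is admissible for newest vertex bisection [27]. Let $\tau_n$ be its uniform refinement with mesh size comparable to $2^{-n}$. We write $J_n$ for the functional obtained by solving (1) with continuous piecewise linear elements on $\tau_n$.

**Theorem 1.** *Let $\varepsilon_0\in M(a,b)$ be piecewise constant on $\tau_0$. Under the standing hypotheses, the algorithm of Section 7 generates conductivities $\varepsilon_l\in M(a,b)$, piecewise constant on $\tau_l$. Its first $l$ iterations cost at most $C_02^{C_0l}$ operations, with $C_0$ independent of $l$, and the following hold.*

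*(i) $J(\varepsilon_l)\to\inf_{M(a,b)}J$.*

*(ii) Whenever $a<a'<b'<b$, there are $C,\beta>0$, depending on $\Omega,\tau_0$, the data and the four bounds, such that*
$$J(\varepsilon_l)\le\inf_{M(a',b')}J+C2^{-\beta l}.$$

*(iii) Every $L^1(\Omega)$ accumulation point of $\{\varepsilon_l\}$ is a global minimizer of (2).*

*The algorithm does not use $a'$, $b'$, $C$ or $\beta$.*

**Remark 2.** By (iii), accumulation points satisfy the first order optimality condition, and $\nabla J=0$ at those in the interior of $M(a,b)$. This recovers the conclusion of [8]. Property (i) alone could be obtained by enumeration, so the main assertion is (ii). It implies that, if some $\varepsilon^\dagger\in M(a',b')$ fits the data within a noise level, then that level is reached up to a tolerance $t$ at a cost polynomial in $1/t$. No regularity of $\varepsilon^\dagger$ is required.

We now fix notation. All coefficients will lie in $[K^{-1},K]\supset[a/2,2b]$. The gradient of an $N$-tuple is an $N\times2$ matrix, and $F:G$ is the Frobenius product. We write $\|\cdot\|_D$ for the $L^2(D)$ norm and
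$$G_D(u)=\int_D\nabla u\,\nabla u^\top .$$
The open square with center $x$ and half side $r$ is $B_r(x)$, and $B_r=B_r(0)$. A *$\sigma$-solution* is an $H^1$ solution of $\operatorname{div}(\sigma\nabla w)=0$. We use three known results.

**(A) Higher integrability** [15, 24]. There is $p_0>2$ such that $\sigma$-solutions in $D$ satisfy $\|\nabla w\|_{L^{p_0}(D')}\le C\|\nabla w\|_D$ for $D'\Subset D$. If $D$ is a convex polygon and $V$ is $H^1(D)$ or $H^1_0(D)$, the solution $z\in V$ of

$$\int_D(\sigma\nabla z-F)\cdot\nabla v=0\qquad\forall v\in V\tag{3}$$

satisfies $\|\nabla z\|_{L^{p_0}}\le C\|F\|_{L^{p_0}}$.

**(B) H-convergence** (Murat, Tartar and Spagnolo; see [2, Chapter 1]). The symmetric matrix fields with $K^{-1}I\le A\le KI$ form a compact metrizable space under H-convergence. This convergence is local and is implied by $L^1$ convergence. Suppose that $\sigma_n$ H-converges to $A$, that $z_n\rightharpoonup z$ in $H^1$, and that $\operatorname{div}(\sigma_n\nabla z_n)$ is precompact in $H^{-1}$. Then $\sigma_n\nabla z_n\rightharpoonup A\nabla z$ in $L^2$. For weakly convergent $\sigma_n$-solutions, the div-curl lemma and (A) also give $\sigma_n\nabla w_n\cdot\nabla w_n'\rightharpoonup A\nabla w\cdot\nabla w'$ in $L^1_{\rm loc}$.

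**(C) Planar representation** (Bers and Nirenberg; see [3, Chapters 3, 5 and 16]). Let $w$ be an $A$-solution in a convex polygon $D$, and let $y\in D$. Then $w=H\circ\chi$, where $H$ is harmonic in the unit disc and $\chi$ is a $K$-quasiconformal map onto the disc with $\chi(y)=0$. The map $\chi$ extends to a homeomorphism of the closures. If $B_r(y)$ is the largest square about $y$ in $D$ and $0<t<1$, then $\chi(B_{tr}(y))$ lies between two discs about $0$ whose radii belong to $(0,1)$ and depend only on $K$ and $t$.

In particular, a solution that is constant on an open set is constant. Moreover, if $\|\nabla w\|_{B_1}\le L\|\nabla w\|_{B_{1/2}}$, there is $\gamma=\gamma(K,L)$ such that

$$\|\nabla w\|_{B_r(x)}\ge r^\gamma\|\nabla w\|_{B_1},\qquad x\in B_{1/2},\quad r\le 1/4.\tag{4}$$

This follows from the corresponding bound for the holomorphic function $\partial H$, because $\chi^{-1}$ is locally Hölder and $\chi$ preserves Dirichlet integrals up to the factor $K$.

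**Lemma 3.** *Let $D$ be $\Omega$ or one of $B_1,B_2,B_3$. Let $\sigma$ and $F$ be piecewise constant on a polygonal partition of $D$, with $|F|\le1$. Suppose that the $t$-neighborhood of its edges has area at most $nt$ for $0<t<1$, where $n\ge1$. There is $\beta_0>0$ such that, on any quasi-uniform mesh of size $h$, the finite element solution of (3) has energy error at most $C(n\sqrt h)^{\beta_0}$. If $D=B_3$ and $\Pi$ denotes averaging over the triangles of this mesh, every $\sigma$-solution satisfies*

$$\|\nabla w-\Pi\nabla w\|_{B_2}\le C(n\sqrt h)^{\beta_0}\|\nabla w\|_{B_3}.\tag{5}$$

*Proof.* Let $t=\sqrt h$. Change $\sigma$ and $F$ within distance $Ct$ of the edges, keeping their bounds, so that both become $C/t$-Lipschitz and $F$ vanishes on $\partial D$. By (A), the solution changes by at most $C(nt)^{\beta_0}$, where $\beta_0=1/2-1/p_0$. The Laplacian of the new solution has $L^2$ norm at most $C/t$. By convexity the same holds for its second derivatives [14, Chapter 3], and Céa's lemma gives the first assertion. For (5), compare $w$ with the solution for the smoothed coefficient that has the same trace on $\partial B_{11/4}$, and use the interior estimates. □

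## 3. DOUBLING OF THE ENERGY UP TO THE BOUNDARY

Let $\Psi$ be a primitive of $\psi$ along $\Gamma$, and let $\nabla^\perp=(\partial_2,-\partial_1)$. The solution of (1) has a stream function $\tilde u$ with
$$\varepsilon\nabla u=\nabla^\perp\tilde u,\qquad \tilde u|_\Gamma=\Psi .$$
Its components are $\varepsilon^{-1}$-solutions. Let $d(x)$ be the distance from $x$ to $\Gamma$ in the maximum norm.

**Lemma 4.** *For every $L\ge1$ there is $C=C(L,K,\Omega,\psi)$ such that the solution of (1) satisfies*
$$G_{\Omega\cap B_{Lr}(x)}(u)\le C\,G_{B_r(x)}(u)\qquad\text{if } d(x)/L\le r\le d(x).$$

*Proof.* It suffices to prove the corresponding energy inequality for $v=\xi\cdot\tilde u$, uniformly in $\xi\in\mathbb R^N$.

*Step 1.* We use the classical relation between sign changes and growth (cf. [25]). Fix $y\in\Omega$ and write $v-v(y)=H\circ\chi$ as in (C). Since $\Psi$ is piecewise quadratic, $H$ changes sign on the unit circle at $2n$ points $e^{it_j}$, with $n$ bounded in terms of $\psi$. Let $\vartheta(t)=\pm\prod_j2\sin((t-t_j)/2)$, with the sign for which $\vartheta H\ge0$.

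Every Fourier coefficient of $\vartheta H$ is bounded by its mean, and hence by $C\mu$, where $\mu=\max_{|k|\le n}|\hat H_k|$. Therefore the power series
$$\prod_j(1-e^{-it_j}z)\sum_{k\ge-n}\hat H_kz^{k+n}$$
has coefficients bounded by $C\mu$. Dividing by the $2n$ factors gives $|\hat H_k|\le C\mu(1+|k|)^{2n}$. Since $\hat H_0=0$, (C) yields

$$\omega(y):=\operatorname*{osc}_{B_{d(y)/2}(y)}v\le C_t\operatorname*{osc}_{B_{td(y)}(y)}v,\qquad 0<t<1/2.\tag{6}$$

*Step 2.* By (6), $\omega(y')\le C\omega(y)$ for $y'\in B_{d(y)/8}(y)$. As $d$ is concave, any $y\in\Omega\cap B_{3Lr}(x)$ is reached from $x$ in $C+C\log^+(r/d(y))$ such steps. Thus, for some $\gamma$,

$$|v(y)-v(x)|\le C\,(r/d(y))^\gamma\,\omega(x).\tag{7}$$

*Step 3.* For bounded $\rho$, Markov's inequality bounds the tangential derivative of $v$ on $\Gamma\cap B_\rho(y)$ by $C\rho^{-1}\operatorname{osc}_{\Gamma\cap B_{2\rho}(y)}v$. The boundary Hölder estimate [13, Chapter 8] and Caccioppoli's inequality therefore take the form

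$$\operatorname*{osc}_{\Omega\cap B_{t\rho}(y)}v\le Ct^{\alpha_0}\operatorname*{osc}_{\Omega\cap B_\rho(y)}v,\qquad \|\nabla v\|_{\Omega\cap B_{\rho/2}(y)}\le C\operatorname*{osc}_{\Omega\cap B_\rho(y)}v.\tag{8}$$

Put $\Theta(\rho)=\sup_{\Omega\cap B_\rho(x)}|v-v(x)|$, and let $2Lr\le\rho<\rho'\le3Lr$. Each $y\in\Omega\cap B_\rho(x)$ is within $t(\rho'-\rho)$ of a point where $d\ge ct(\rho'-\rho)$. For a small fixed $t$, (7) and (8) give
$$\Theta(\rho)\le\tfrac12\Theta(\rho')+C\Big(\frac r{\rho'-\rho}\Big)^\gamma\omega(x).$$
The standard iteration lemma [12, Chapter V] gives $\Theta(2Lr)\le C\omega(x)$. By (8), $\|\nabla v\|_{\Omega\cap B_{Lr}(x)}\le C\omega(x)$. Finally, (6) and the interior sup estimate give $\omega(x)\le C\|\nabla v\|_{B_r(x)}$. □

## 4. COARSE MODELS AND THEIR COMPUTATION

From now on $s>0$ is small, and constants are independent of $s$.

### 4.1. A Graded Mesh

Place the origin in $\Omega$. Let $\delta(x)$ be one minus the Minkowski functional of $\Omega$, so that $\delta$ is Lipschitz and comparable to $d$. For a triangle $T$ with centroid $x_T$, put $\delta_T=s+\delta(x_T)$. Fix small constants $c_2$, then $c_1\ll c_2$, then $c_0\ll c_1^2$.

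Refine $\tau_0$ by bisection until $\operatorname{diam}T\le c_0\delta_T$ for every $T$. By the locality of the conforming closure [27], the resulting mesh $\mathcal T$ also satisfies $\operatorname{diam}T\ge c\,\delta_T$. It has $O(1/s)$ triangles, in finitely many similarity classes, and each ray from the origin meets $O(\log(1/s))$ of them.

Choose a root $T_0$ containing the origin. For $T\ne T_0$, define the parent $\hat T$ to be $T_0$ if $|x_T|\le c_1$. Otherwise let $\hat T$ be a triangle containing $(1-c_1\delta_T)x_T$. We always have $\delta_{\hat T}\le2\delta_T$, and in the second case $\delta_{\hat T}\ge(1+c)\delta_T$. This defines a tree of bounded degree, in which all descendants of $T$ lie within $C\delta_T$ of $T$. We write $T'\preceq T$ if $T'$ is $T$ or one of its descendants.

Let
$$\mathcal T_k=\{T:\delta_T\ge2^ks\},\qquad B_T=B_{c_2\delta_T}(x_T).$$
For $T\in\mathcal T_1$ we have $T\cup\hat T\subset\frac12B_T$ and $3B_T\subset\Omega$, where $\hat T_0$ means $T_0$. Every triangle $T'$ meeting $3B_T$ satisfies $\delta_{T'}\ge\delta_T/2$, and the squares $3B_T$ have bounded overlap.

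### 4.2. Models

Near $\Gamma$, different combinations of the potentials can have very different sizes. We therefore measure fields on each $T$ with a positive definite $N\times N$ matrix $E_T$, and write
$$|F|_T=\|E_T^{-1/2}F\|_T .$$

Fix dyadic rationals $a',b'$ with $a<a'<b'<b$, and parameters $\Lambda\ge2$, $\kappa>0$ and $m\ge2$. Let $\mathcal T^m$ be the $m$-th uniform refinement of $\mathcal T$. Let $\Psi_s$ be the Scott–Zhang interpolant [26] of $\Psi$ on its boundary edges, so that $\|\Psi-\Psi_s\|_{H^{1/2}(\Gamma)}\le Cs^{1/2}$.

**Definition 5.** A *model* consists of matrices $E_T$, a conductivity $\varepsilon\in M(a',b')$ that is piecewise constant on $\mathcal T^m$, and continuous piecewise linear $N$-tuples $u,\tilde u$ on $\mathcal T^m$ with $\tilde u|_\Gamma=\Psi_s$. They must satisfy the following conditions.

(M1) $\Lambda^{-1}I\le E_{T_0}\le\Lambda I$. If $T$ and $T'$ touch, then $E_{T'}\le\Lambda E_T$. The sum of $E_{T'}$ over the children of $T$ is at most $(1-\Lambda^{-1})E_T$.

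(M2) $|\nabla u|_T+|\nabla\tilde u|_T\le\Lambda$ for all $T$, and $G_T(u)\ge\Lambda^{-1}E_T$ for $T\in\mathcal T_2$.

(M3) $|\varepsilon\nabla u-\nabla^\perp\tilde u|_T\le\kappa$ for $T\in\mathcal T_2$.

(M4) The matrices $\int_{\Gamma\cap T}(\psi u^\top-u\psi^\top)\,dS$, rounded entrywise to $s^2\mathbb Z$, have a sum of norm at most $s^{1/4}$.

The residual in (M3) is that of Kohn and Vogelius [22], and (M4) expresses reciprocity. Condition (M1) implies $s^CI\le E_T\le\Lambda I$ and

$$\sum_{T'\preceq T}E_{T'}\le\Lambda E_T,\qquad \sum_{\delta_T\le2\sqrt s}\operatorname{tr}E_T\le Cs^\alpha,\qquad\alpha=\frac1{2\Lambda}.\tag{9}$$

Indeed, the sums over successive generations decrease by the factor $1-\Lambda^{-1}$, and the triangles in the second sum have generation at least $\frac12\log_2(1/s)-C$.

We next restrict the models to a finite set. Give the positive definite matrices the metric $\|\log(E^{-1/2}E'E^{-1/2})\|$. Let $\mathcal N$ be a $(2\Lambda)^{-1}$-separated set that comes within $\Lambda^{-1}$ of every matrix between $s^CI$ and $\Lambda I$. Such a set can be selected greedily, at polynomial cost, among the matrices whose square roots lie on a fine grid. The metric space is homogeneous and proper, so each ball of fixed radius contains a bounded number of elements of $\mathcal N$.

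Assign each node of $\mathcal T^m$ to one triangle of $\mathcal T$ containing it. A model is *discrete* if:

- each $E_T$ belongs to $\mathcal N$, and $\varepsilon$ has values in $2^{-m}\mathbb Z$;
- at nodes assigned to $T$, the values of $u$, and those of $\tilde u$ off $\Gamma$, lie in $4^{-m}E_T^{1/2}\mathbb Z^N$ and have norm at most $1/s$.

**Lemma 6.** *There is $\Lambda$ such that for every $\kappa>0$ there is $m$ with the following property. For all small $s$ and every $\varepsilon^\dagger\in M(a',b')$, with potential $u^\dagger$, there is a discrete model satisfying $\|u-u^\dagger\|_{L^2(\Gamma)}\le Cs^{1/2}$.*

*Proof. Matrices.* Put $E_T^\dagger=\sum_{T'\preceq T}G_{T'}(u^\dagger)$. By Lemma 4, $E_T^\dagger\le CG_T(u^\dagger)$, and the matrices of touching triangles are comparable. The sum over the children of $T$ equals $E_T^\dagger-G_T(u^\dagger)$, so it is at most $(1-1/C)E_T^\dagger$. The matrix $E_{T_0}^\dagger=G_\Omega(u^\dagger)$ is comparable to $I$, because the currents are independent. For large $\Lambda$, the nearest elements $E_T\in\mathcal N$ satisfy (M1).

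*Conductivity.* Let $T\in\mathcal T_1$, rescaled to one of finitely many reference triangles. By (A), the traces on $\partial T$ of the components of $E_T^{-1/2}u^\dagger$ and $E_T^{-1/2}\tilde u^\dagger$ lie in a fixed compact set $\mathcal K\subset H^{1/2}(\partial T)/\mathbb R$.

Let $\mathcal E_\sigma(w)$ be the energy of the $\sigma$-solution in $T$ with trace $w$. For $a'\le\sigma\le b'$, the pairs $(\mathcal E_\sigma,\mathcal E_{1/\sigma})$ are uniformly bounded and equicontinuous on $\mathcal K$. They also depend continuously on $\sigma\in L^1(T)$. By the Arzelà–Ascoli theorem, for each $t>0$ there is a finite list of conductivities whose pairs come uniformly within $t$ of all these pairs. We may take its members piecewise constant on a uniform refinement of $T$, with dyadic values.

On each $T\in\mathcal T_1$, choose $\varepsilon$ from the list to approximate $\varepsilon^\dagger$ in this sense. Replace $u^\dagger,\tilde u^\dagger$ by the $\varepsilon$-solution $u'$ and the $\varepsilon^{-1}$-solution $\tilde u'$ with the same traces on $\partial T$. On the other triangles keep the potentials and put $\varepsilon=a'$. For a pair $w,\tilde w$ of normalized components of $u',\tilde u'$ on $T\in\mathcal T_1$,
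$$\int_T\varepsilon^{-1}|\varepsilon\nabla w-\nabla^\perp\tilde w|^2=\mathcal E_\varepsilon(w)+\mathcal E_{1/\varepsilon}(\tilde w)-2\int_T\nabla w\cdot\nabla^\perp\tilde w\le2t.$$
Here the last integral depends only on the traces, and the whole expression vanishes for $\varepsilon^\dagger$. By Dirichlet's principle, the replacement changes the matrices $G_T$ by factors depending only on $K$. Fix $t$ so that the residual in (M3) is at most $\kappa/2$.

*Potentials.* Take the Scott–Zhang interpolants of $u',\tilde u'$ on $\mathcal T^m$. This operator is locally $H^1$-stable, uniformly in $m$. On each small triangle, its gradient error is bounded by a multiple of the $L^2$ distance of the gradient from constants on the surrounding patch.

Because the lists are finite, the normalized gradients of $u',\tilde u'$ on triangles of $\mathcal T_1$ lie in fixed compact subsets of $L^2$. Hence the interpolation errors in $|\cdot|_T$ tend to zero as $m\to\infty$, uniformly for $T\in\mathcal T_2$. Rounding the nodal values adds $O(2^{-m})$. This proves (M2) and (M3), with $\Lambda$ independent of $\kappa$ and $m$.

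Boundary triangles have diameter $O(s)$. The trace inequality and (9) therefore give $\|u-u^\dagger\|_{L^2(\Gamma)}\le Cs^{1/2}$. Since $\int_\Gamma\psi\,u^{\dagger\top}dS$ is symmetric, (M4) follows. □

**Lemma 7.** *For fixed parameters, a discrete model minimizing $\|u-\varphi\|_{L^2(\Gamma)}$, if one exists, can be found in $Cs^{-C}$ operations.*

*Proof.* Label $T$ by $E_T$, the values of $\varepsilon$ on $T$, and the nodal values assigned to $T$. There are at most $s^{-C}$ labels.

Once the label of $T$ is known, only a bounded number of labels are possible for a touching triangle $T'$. Indeed, (M1) leaves boundedly many choices of $E_{T'}$. By (M2), the nodal values on $T'$ differ from those at an interior node of $T$ by a bounded amount in the norm $|E_{T'}^{-1/2}\cdot|$, and they lie on a lattice. Thus the possible labelings of a connected set of $O(\log(1/s))$ triangles can be listed at polynomial cost.

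Each condition in (M1)–(M3) involves triangles within a fixed graph distance $n_1$ of one triangle. Bisect $\Gamma$ repeatedly, down to arcs of length at most $s$. To a bisected arc, associate the set of triangles within graph distance $n_1$ of the rays through its endpoints and midpoint. To a final arc, associate those within distance $n_1$ of its whole sector. These sets are connected and have $O(\log(1/s))$ elements. Each local condition is contained in one of them.

A chain of triangles passing from a sector to its complement meets a bounding ray. Consequently, the arcs whose sets contain a given triangle form a connected subtree of the bisection tree. We have obtained a tree decomposition, to which dynamic programming applies [6]. (For logarithmic separators in hyperbolic geometry, see [20].)

Assign each local condition and each boundary term to one set containing its variables. Proceed from the final arcs to $\Gamma$. For each labeling of the current set and each partial sum in (M4), store the least partial value of $\int_\Gamma|u-\varphi|^2$ compatible with the conditions examined so far. There are polynomially many partial sums. Each table therefore has polynomial size and is obtained from the two preceding tables at polynomial cost. Impose (M4) at the top and trace back an optimal labeling. □

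## 5. DESCENT DIRECTIONS

Let $\sigma$ be a conductivity on a bounded open set $D$. Let $P$ be the projection onto $\nabla H_0^1(D)$ that is orthogonal for the product $\int_D\sigma F\cdot G$. For $N$-tuples $u,p$ of $\sigma$-solutions, define
$$\ell(\eta)=\int\eta\,\sigma\nabla u:\nabla p,\qquad Q(\eta)=\int\eta\,\sigma\nabla p:P(\eta\nabla u).$$
These forms will describe the first and second order effects of replacing $\sigma$ by $\sigma(1+\eta)$. They depend on $u,p$ only through the symmetric tensor
$$\mathcal C=\tfrac12\sum_i(u_i\otimes p_i+p_i\otimes u_i),$$
where solutions are taken modulo constants. Let $|\mathcal C|_B$ be its Hilbert–Schmidt norm for the product $\int_B\sigma\nabla w\cdot\nabla w'$. This norm increases with $B$.

**Lemma 8.** *For all $L$ and $n_0$ there is $c>0$, depending only on $K,N,L,n_0$, with the following property. Suppose that $D\supset B_2$, that $u,p$ are $\sigma$-solutions in $B_2$, and that $|\mathcal C|_{B_1}=1$ and $|\mathcal C|_{B_2}\le L$. Then either $|\ell(\eta)|>c\|\eta\|_{C^1}$ for some $\eta\in C_c^\infty(B_1)$, or $Q(\eta)\ge c\|\eta\|_{C^1}^2$ on an $n_0$-dimensional subspace of $C_c^\infty(B_1)$.*

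*Proof.* Take a sequence of counterexamples with $c\to0$. Diagonalize
$$\mathcal C_n=\sum_{j\le2N}\lambda_{jn}\,w_{jn}\otimes w_{jn},\qquad|\lambda_{jn}|\le L,$$
where the $w_{jn}$ have energy at most one in $B_2$. Along a subsequence, $\sigma_n$ H-converges to $A$ in $B_2$, $\lambda_{jn}\to\lambda_j$ and $w_{jn}\rightharpoonup w_j$. Put $\mathcal C=\sum\lambda_jw_j\otimes w_j$. By (B), $|\mathcal C_n|_B\to|\mathcal C|_B$ for every square $B\Subset B_2$. In particular, $|\mathcal C|_{B_1}=1$.

*Step 1: reduction to constant $A$.* Let $x_0\in B_{1/2}$ be a Lebesgue point of $A$. By unique continuation, (4) holds uniformly on the span of the $w_j$. Hence $|\mathcal C|_{B_\rho(x_0)}\ge c'\rho^{2\gamma}$. There are therefore radii $\rho_k\to0$ along which $|\mathcal C|_{B_{2\rho_k}(x_0)}/|\mathcal C|_{B_{\rho_k}(x_0)}$ is bounded.

For each $k$, rescale $B_{\rho_k}(x_0)$ to $B_1$ in the $n$-th counterexample and renormalize $p$. For fixed $k$, this multiplies the constant $c$ by a factor that stays bounded as $n\to\infty$. Choosing $n=n(k)$ large, we obtain counterexamples with another fixed $L$ and with $c\to0$, whose coefficients H-converge to $A(x_0)$. We may thus assume that $A$ is constant. After a linear change of variables in the limit problem, $A=I$.

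*Step 2: the limit forms.* Since $\ell_n\to0$, we have $\sum\lambda_j|\nabla w_j|^2=0$. Fix $\eta\in C_c^\infty(B_1)$ and write $P_n(\eta\nabla w_{jn})=\nabla z_{jn}$. Then
$$\operatorname{div}(\sigma_n\nabla z_{jn})=\nabla\eta\cdot\sigma_n\nabla w_{jn},\qquad Q_n(\eta)=-\sum_j\lambda_{jn}\int z_{jn}\nabla\eta\cdot\sigma_n\nabla w_{jn}.$$
Subtract from $z_{jn}$ its mean on $B_2$. By (B) and Rellich's theorem, every limit point of $Q_n(\eta)$ has the form

$$Q_0(\eta)+\sum_j\lambda_j\int\eta\,\nabla w_j\cdot\nabla v_j,\qquad Q_0(\eta)=\sum_j\lambda_j\|P_0(\eta\nabla w_j)\|_{\mathbb R^2}^2.\tag{10}$$

Here $P_0=\nabla\Delta^{-1}\operatorname{div}$ in the whole plane, and the $v_j$ are harmonic with $\|\nabla v_j\|_{B_2}\le C\|\eta\|_\infty$.

*Step 3: the sign of $Q_0$.* Put $f_j=\partial_1w_j-i\partial_2w_j$, which is holomorphic. The local term of $P_0$ contributes $\frac12\int\eta^2\sum\lambda_j|f_j|^2=0$. Hence
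$$Q_0(\eta)=-\frac1{2\pi}\operatorname{Re}\ \mathrm{p.v.}\!\iint\frac{\Phi(z,z')}{(\bar z-\bar z')^2}\,\eta(z)\eta(z'),\qquad\Phi(z,z')=\sum_j\lambda_jf_j(z)f_j(z').$$
Polarizing $\sum\lambda_j|f_j|^2=0$ gives $\sum\lambda_jf_j(z)\overline{f_j(z')}=0$. If $\Phi$ also vanished identically, then $\mathcal C$ would vanish. Thus $\Phi=(z-z')^k\Phi_1$, with $\Phi_1$ holomorphic and $\Phi_1(z_0,z_0)\ne0$ for some $z_0\in B_1$. By symmetry, $k$ is even.

The Fourier transform of $\mathrm{p.v.}\,\bar z^{-2}$ is a nonzero real multiple of $\xi/\bar\xi$. Multiplication by $z$ corresponds to differentiation in $\bar\xi$. Therefore $Q_0$ is the form of a pseudodifferential operator of order $-k$, with principal symbol
$$\mathfrak a(z,\xi)=c_k\operatorname{Re}\big[\Phi_1(z,z)\,\xi/\bar\xi^{\,k+1}\big],\qquad c_k\in\mathbb R\setminus\{0\}.$$

Choose $\xi$ with $\mathfrak a(z_0,\xi)>0$. Take an $n_0$-dimensional space of test functions $\phi$ supported where $\mathfrak a(\cdot,\xi)>0$, and put $\eta=\phi\cos(t\,\xi\cdot x)$. As $t\to\infty$,
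$$t^kQ_0(\eta)\to\tfrac12\int\phi^2\,\mathfrak a(\cdot,\xi),$$
uniformly on the unit sphere of this space. Integration by parts shows that the other term in (10) decays faster than every power of $t$. For a large fixed $t$, the forms $Q_n$ are therefore uniformly positive on a fixed $n_0$-dimensional space when $n$ is large. This is a contradiction. □

In the next two lemmas, a square $B_T$ has been rescaled to $B_1$, together with the meshes $\tau_n$. A *move of order $\nu$* is a function supported in $B_1$ that is piecewise constant on one of these meshes and nonzero on at most $\nu$ of its triangles.

**Lemma 9.** *For every $L$ there is $\gamma\ge1$ such that for every $\mu$ there are $\nu$ and $r_0>0$ with the following property. Let $u,p$ be $\sigma$-solutions in $D=B_1$ such that*

$$\|\nabla u\|_{B_1}+\|\nabla p\|_{B_1}\le L,\qquad G_{B_{1/2}}(u)\ge L^{-1}I,\qquad\|\nabla(p-Su)\|_{B_{1/2}}\ge L^{-1}\tag{11}$$

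*for all skew-symmetric matrices $S$. For $r<r_0$ there is a move $\eta$ of order $\nu$, on triangles of diameter at least $r^2$, with $\|\eta\|_\infty=1$, such that one of the following holds:*

*(a) $|\ell(\eta)|\ge r^\gamma$;*

*(b) $Q(\eta)\ge r^\gamma$, and $\big|\int\eta\,\sigma\nabla u:\nabla w\big|\le r^\mu\|\nabla w\|_{B_1}$ for all $N$-tuples $w$ of $\sigma$-solutions.*

*Proof. Step 1: choice of a square.* By (4), for $x\in B_{1/2}$ the energy Gram matrices of $u$ on $B_{r/2}(x)$ and $B_r(x)$ are at least $r^{\gamma_0}I$. Call the second one $G$. On $B_r(x)$, write $p=Zu+p'$, with the components of $p'$ orthogonal to those of $u$. Let $G'$ be the Gram matrix of $p'$. Then
$$|\mathcal C|^2_{B_r(x)}=|G^{1/2}Z^{\rm sym}G^{1/2}|^2+\tfrac12\operatorname{tr}(GG').$$

Put $m_r=\sup_{x\in B_{1/2}}|\mathcal C|_{B_r(x)}$, and let $S_x$ be the skew part of $Z$. We obtain $\|\nabla(p-S_xu)\|_{B_r(x)}\le Cr^{-\gamma_0}m_r$. Comparison on overlaps gives $|S_x-S_{x'}|\le Cr^{-2\gamma_0}m_r$ for $|x-x'|\le r$. Summing over a grid,
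$$\|\nabla(p-S_0u)\|_{B_{1/2}}\le Cr^{-2\gamma_0-1}m_r .$$
By (11), $|\mathcal C|_{B_r(x)}\ge r^{\gamma_1}$ for some $x$, where $\gamma_1=2\gamma_0+2$. Since $|\mathcal C|_{B_1}\le C$, there is $\rho\in[r,\sqrt r/2]$ with
$$|\mathcal C|_{B_{2\rho}(x)}\le2^{3\gamma_1}|\mathcal C|_{B_\rho(x)}.$$

*Step 2: few solutions are large on this square.* We iterate Caccioppoli's inequality, as in [4, 5]. In the energy norms, restriction of solutions from a square to its concentric half has $j$-th singular value at most $Cj^{-1/2}$. To see this, require equal means on about $j$ subsquares and apply the Poincaré and Caccioppoli inequalities.

Restriction from $B_1$ to $B_{2\rho}(x)$ factors through $k\ge\frac13\log_2(1/r)$ such maps. Horn's inequality [18] says that the product of the first $j$ singular values is submultiplicative. The $j$-th singular value of the composition is therefore at most $(Cj^{-1/2})^k$. Fix $j=j(\mu)$ so that this is at most $r^{\mu+1}$. The second inequality in (b) then holds for every $\eta$ supported in $B_{2\rho}(x)$ with $\|\eta\|_\infty\le1$ that satisfies $N(j-1)$ linear conditions.

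*Step 3: choice of the move.* Apply Lemma 8 on $B_\rho(x)$, after rescaling and normalization, with $n_0=Nj$. Replace each resulting function by its centroid values on a mesh of size comparable to $c'\rho$. If $c'$ is small in terms of the constant of Lemma 8, the inequalities for $\ell$ or $Q$ lose at most a factor two. The new functions are moves of bounded order, supported in $B_{2\rho}(x)$.

The first alternative of Lemma 8 gives (a). In the second, choose a nonzero element satisfying the conditions of Step 2, which gives (b). In both cases we can take $\gamma=\gamma_1+1$. □

## 6. CORRECTION OF A MODEL

For an $N\times2$ field $F$, define its *charge* relative to $u$ by
$$q(F,u)=\int(F\,\nabla u^\top-\nabla u\,F^\top).$$
Since $q(\sigma\nabla u,u)=0$ for every $\sigma$, the charge is an obstruction to removing a residual locally. We show that a small residual with negligible charge can be reduced by any fixed factor.

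### 6.1. Local Descent

Let $a\le\varepsilon\le b$ on $B_2$, let $\operatorname{div}(\varepsilon\nabla u-f)=0$ there, and let $g$ be a field supported in $B_1$. Assume

$$\|\nabla u\|_{B_2}\le L,\quad G_{B_{1/2}}(u)\ge L^{-1}I,\quad\|f\|_{B_2}+\|g\|_{B_1}\le\kappa,\quad|q(g,u)|\le\kappa^{5/4}.\tag{12}$$

Let $\sigma=\varepsilon$ outside $B_1$. For $j=1,2$, define $u_j^\sigma\in u+H_0^1(B_j)^N$ by requiring that
$$X_j=\sigma\nabla u_j^\sigma-\varepsilon\nabla u+g$$
be divergence free in $B_j$. Let $R_j(\sigma)$ be the $L^2$ projection of $X_j$ onto $\nabla H^1(B_j)^N$. It is the gradient of a harmonic function. For $\sigma$-solutions $w$ in $B_j$,

$$\int_{B_j}R_j(\sigma):\nabla w=\int_{B_1}\big((\sigma-\varepsilon)\nabla u+g\big):\nabla w.\tag{13}$$

The field $X_2-R_2(\sigma)$ is orthogonal to all gradients. Hence the replacement

$$(\varepsilon,\ u,\ f)\longmapsto(\sigma,\ u_2^\sigma,\ f-g+R_2(\sigma))\tag{14}$$

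preserves $\int(\varepsilon\nabla u-f):\nabla v$ for every $v\in H^1$.

*Local descent* starts from $\sigma=\varepsilon$. It examines the moves $\eta$ of order $\nu$, on triangles of diameter at least $\kappa$, with values in $\kappa^2\mathbb Z$ and $\|\eta\|_\infty\le\kappa^{1/2}$. There are at most $\kappa^{-C}$ such moves. If replacing $\sigma$ by $\sigma(1+\eta)$ decreases $\|R_1\|_{B_1}$ by at least $2\kappa^{11/10}$, it makes this replacement and repeats. If no move does so, it stops. Errors of size $\kappa^2$ are allowed in this test.

**Lemma 10.** *For all $L$ and $\theta>0$ there is $\nu$ such that, under (12) with $\kappa$ sufficiently small, local descent stops after at most $C\kappa^{-1/10}$ steps. Its output satisfies*
$$\|\log(\sigma/\varepsilon)\|_\infty\le\kappa^{1/3},\qquad\|\nabla(u_2^\sigma-u)\|_{B_2}\le C\kappa^{1/3},\qquad\|R_2(\sigma)\|_{B_2}\le\theta\kappa.$$

*Proof.* Initially $\|R_1\|\le C\kappa$, which bounds the number of steps. The total change of $\log\sigma$ is at most $C\kappa^{2/5}$, and the first two estimates follow at every step. It remains to show that the descent cannot stop while $\|R_2(\sigma)\|>\theta\kappa$.

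Suppose this inequality holds. Write $R_1(\sigma)=\|R_1(\sigma)\|\nabla\pi$. Let $p$ and $\bar u$ be the $\sigma$-solutions in $B_1$ with the traces of $\pi$ and $u$. Since $\operatorname{div}(\sigma\nabla u_1^\sigma)=\operatorname{div}(f-g)$, we have $\|\nabla(\bar u-u_1^\sigma)\|_{B_1}\le C\kappa$.

Let $w$ be the $\sigma$-solution in $B_2$ with the same trace as the potential of $R_2/\|R_2\|$. Then $\|\nabla w\|_{B_2}\le K$, and (13) gives $\int_{B_1}R_1:\nabla w=\|R_2\|$. Therefore

$$\|R_1\|\ge\theta\kappa/K,\qquad\int_{B_1}\nabla\pi:\nabla w\ge\theta/C.\tag{15}$$

Also, with integrals over $B_1$,
$$q(R_1,u)=q(X_1,u_1^\sigma)=q(g,u)+q(g-f,\,u_1^\sigma-u)=O(\kappa^{5/4}).$$
Thus $q(\nabla\pi,u)=O(\kappa^{1/4})$.

*Step 1: $(\bar u,p)$ satisfies (11) with a constant depending only on $K,N,L,\theta$.* Only the last inequality in (11) needs proof. If it failed, there would be a sequence with $\kappa_n\to0$ and skew matrices $S_n$ such that $\|\nabla(p_n-S_n\bar u_n)\|_{B_{1/2}}\to0$. The $S_n$ are bounded. Pass to H-limits and weak limits. By unique continuation, the limit $p-S\bar u$ is constant in $B_1$, so $\pi-Su$ is constant on $\partial B_1$.

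Each $u_n$ is within $C\kappa_n$ of an $\varepsilon_n$-solution in $B_2$. By (A), the traces of $u_n$ and $w_n$ on $\partial B_1$ are precompact in $H^{1/2}$ modulo constants. The pairing with $\nabla\pi_n$ depends only on traces, so (15) and the charge estimate pass to the limit. The first shows that $\nabla\pi\ne0$. The second gives
$$\|\nabla\pi\|_{B_1}^2=\int_{B_1}\nabla\pi:\nabla(Su)=\tfrac12\,S:q(\nabla\pi,u)=0,$$
a contradiction.

*Step 2: a successful move.* Let $\gamma$ be given by Lemma 9 for $(\bar u,p)$. Put $\omega=\kappa^{1/40}$, $r=\omega^{1/\gamma}$ and $\mu=40\gamma$, so that $r^\mu=\kappa$. Let $\eta$ be the resulting move, and set
$$\sigma_t=\sigma(1+t\eta),\qquad Y=R_1(\sigma_t)-R_1(\sigma).$$
For $\sigma$-solutions $v$ in $B_1$,
$$\int Y:\nabla v=t\int\eta\,\sigma\nabla u_1^{\sigma_t}:\nabla v,\qquad\nabla u_1^{\sigma_t}=\nabla\bar u-tP(\eta\nabla\bar u)+O_{L^2}(t^2+\kappa).$$
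Since $Y$ is the gradient of a harmonic function, these pairings control its norm. Hence $\|Y\|\le C|t|$ in case (a) of Lemma 9, and $\|Y\|\le C(t^2+|t|\kappa)$ in case (b). Taking $v=p$ and using (15), we obtain
$$\|R_1(\sigma_t)\|-\|R_1(\sigma)\|\le t\,\ell(\eta)-t^2Q(\eta)+C\big(|t|^3+|t|\kappa+\|Y\|^2/\kappa\big).$$

In case (a), take $|t|=\kappa\omega^2$ with $t\,\ell(\eta)<0$. In case (b), where $|\ell(\eta)|\le C\kappa$, take $t=\kappa^{1/2}\omega$. In both cases the right side is at most
$$-\kappa\omega^3+C\kappa\omega^4+C\kappa^{3/2}\le-\tfrac12\kappa^{43/40}.$$
Rounding $t\eta$ to $\kappa^2\mathbb Z$ changes $R_1$ by $O(\kappa^2)$. The rounded move passes the test, so the descent does not stop. □

### 6.2. Sweeps Over the Mesh

**Lemma 11.** *For every $\Lambda$ there is $\kappa>0$, independent of $m$, with the following property. For small $s$, any discrete model $(E_T,\varepsilon^0,u^0,\tilde u^0)$ can be converted in $Cs^{-C}$ operations into a conductivity $\varepsilon\in M(a,b)$ such that*
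$$\sqrt{2J(\varepsilon)}\le\|u^0-\varphi\|_{L^2(\Gamma)}+Cs^{\alpha/2}.$$
*This conductivity is piecewise constant on some $\tau_n$ with $2^{-n}\ge cs^2$.*

*Proof.* In Steps 1–3 linear problems are solved exactly. Step 4 replaces these solves by finite elements.

We maintain a triple $(\varepsilon,u,f)$ with

$$\int_\Omega(\varepsilon\nabla u-f-\nabla^\perp\tilde u^0):\nabla v=0\qquad\forall v\in H^1(\Omega)^N.\tag{16}$$

Initially $\varepsilon=\varepsilon^0$, $u=u^0$ and $f=f^0:=\varepsilon^0\nabla u^0-\nabla^\perp\tilde u^0$. Put $\kappa_k=2^{2-k}\kappa$. We perform sweeps $k=2,3,\dots$ while $2^k\le s^{-\alpha/2}$.

We prove by induction that $|f|_T\le\kappa_k$ for $T\in\mathcal T_k$ at the start of sweep $k$. We also prove that, throughout, $u|_\Gamma=u^0|_\Gamma$ and

$$\|\log(\varepsilon/\varepsilon^0)\|_\infty+\max_T\big(|\nabla(u-u^0)|_T+|f-f^0|_T\big)\le C\kappa^{1/3}.\tag{17}$$

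For small $\kappa$, (17) keeps $\varepsilon$ in $M(a,b)$, keeps $|f|_T$ bounded, and preserves (M2) with $2\Lambda$ in place of $\Lambda$.

*Step 1: splitting the residual into pieces of zero charge.* The construction is analogous to the decomposition of functions of zero mean on John domains [9]. For $T\in\mathcal T_{k+1}$, put
$$q_T=\sum_{T'\preceq T,\ T'\in\mathcal T_{k+1}}q(f1_{T'},u),\qquad\zeta_T=\tfrac12\,q_T\Big(\int_{\hat T}\nabla u^0\nabla u^\top\Big)^{-1}\nabla u^0\,1_{\hat T}.$$
The inverse exists by (M2) and (17), and $q(\zeta_T,u)=q_T$. For $\xi,\xi'\in\mathbb R^N$,
$$|\xi^\top q(f1_{T'},u)\,\xi'|\le C\kappa_k(\xi^\top E_{T'}\xi)^{1/2}(\xi'^\top E_{T'}\xi')^{1/2}.$$
The Cauchy–Schwarz inequality and (9) give $|E_T^{-1/2}q_TE_T^{-1/2}|\le C\kappa_k$. Hence $|\zeta_T|_{\hat T}\le C\kappa_k$. Define
$$g_T=f1_T-\zeta_T+\sum_{T'\in\mathcal T_{k+1}\text{ child of }T}\zeta_{T'}.$$
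This field is supported in $T\cup\hat T$, has zero charge, and satisfies $\|E_T^{-1/2}g_T\|_\Omega\le C\kappa_k$. The sum of the $g_T$ equals $f-\zeta_{T_0}$ on the triangles of $\mathcal T_{k+1}$ and vanishes elsewhere.

Testing (16) with the components of $u$ and using (M4) gives $|q(f,u)|\le Cs^{1/4}$ over $\Omega$. By (9), the triangles outside $\mathcal T_{k+1}$ contribute at most $Cs^\alpha$ to this charge. Since $\alpha\le1/4$, it follows that $|\zeta_{T_0}|_{T_0}\le Cs^\alpha\le\kappa_k/4$ for small $s$.

*Step 2: one sweep.* Take the triangles $T\in\mathcal T_{k+1}$ in any order. Rescale $B_T$ to $B_1$ and multiply $u$, $f$ and $g_T$ by $E_T^{-1/2}$. Run local descent with $g=g_T$ and with $C_1\kappa_k$ in place of $\kappa$. Then make the replacement (14), which preserves (16) and the trace of $u$. Denote by $e_T$ the term $R_2$ in the original variables.

We check (12). The triangles meeting $2B_T$ belong to $\mathcal T_k$, and their matrices are comparable to $E_T$. As long as the terms $e_{T'}$ already introduced add up to at most $\kappa_k/4$ on each triangle, the first three conditions hold with $L$ and $C_1$ independent of $\theta$ and $\kappa$. Earlier steps of the sweep have changed the normalized gradient of $u$ on $B_T$ by $O(\kappa_k^{1/3})$. The normalized charge of $g_T$ is therefore $O(\kappa_k^{4/3})$, which gives the fourth condition.

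By bounded overlap, we can fix $\theta$ in Lemma 10 so that $\sum_{T'}|e_{T'}|_T\le\kappa_k/4$ for every $T$. We then fix $\kappa$ small. After the sweep, $f=\zeta_{T_0}+\sum e_{T'}$ on $\mathcal T_{k+1}$, so $|f|_T\le\kappa_{k+1}$ there. The sweep changes the quantities in (17) by at most $C\kappa_k^{1/3}$. These bounds are summable, and the induction is complete.

*Step 3: the final error.* After the last sweep, (9) gives
$$\|f\|_\Omega^2\le\sum_T|f|_T^2\operatorname{tr}E_T\le Cs^\alpha.$$
By (16), the solution of (1) for $\varepsilon$ differs from $u$, in $H^1$ modulo constants, by at most
$$C\big(\|f\|_\Omega+\|\Psi-\Psi_s\|_{H^{1/2}(\Gamma)}\big)\le Cs^{\alpha/2}.$$
This proves the asserted inequality. Every move uses triangles of diameter at least $c\kappa_ks\ge cs^2$, which proves the assertion about $\tau_n$. The total number of moves examined is polynomial in $1/s$.

*Step 4: finite element solves.* Fix a large exponent $n_2$. We store only $\varepsilon$ and $f$, and regard $u$ as defined by (16). We keep $f$ piecewise constant on one uniform refinement of $\tau_0$, with averaging operator $\Pi$. Its mesh size is a power of $s$, chosen so that the factor in (5) is at most $s^{n_2}$ on every rescaled square $3B_T$. This choice depends only on the mesh of the conductivities. The fields $g_T$ and $\zeta_T$ are piecewise constant on the same refinement.

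Every quantity used above is obtained from the stored fields by at most three successive problems of the form (3), namely those for $u$, $u_j^\sigma$ and $R_j$. By Lemma 3 and $L^2$ stability, each can be computed to accuracy $s^{n_2}$ at polynomial cost.

In (14) we insert the computed value of $\Pi e_T$ in place of $e_T$. To estimate the effect, let $z\in H_0^1(3B_T)^N$ solve $\operatorname{div}(\sigma\nabla z)=\operatorname{div}(\Pi e_T-e_T)$. The functional
$$v\mapsto\int_{3B_T}(\Pi e_T-e_T-\sigma\nabla z):\nabla v$$
vanishes on $H_0^1(3B_T)^N$. On $\sigma$-solutions it equals $\int e_T:(\Pi\nabla v-\nabla v)$. By (5), its norm is $O(s^{n_2})$. Thus $u$ receives an additional local change $z$, of normalized size $O(\kappa_k)$, and a global change of size $O(s^{n_2})$.

The local change is covered by the estimates of Step 2. There are $O(s^{-1}\log(1/s))$ replacements, and we have $E_T\ge s^CI$ and $\kappa_k\ge cs$. For large $n_2$, the accumulated global changes, and the errors in the charges and tests, are therefore smaller than $s^3$ in every normalization used. Steps 1–3 remain valid, with the trace of $u$ preserved up to $O(s^3)$. □

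## 7. ALGORITHM

Let $\mathcal P(\mathbf p,s)$ be the procedure that computes an optimal discrete model by Lemma 7 and corrects it by Lemma 11. Here $\mathbf p$ is a finite list of rational parameters: $a',b',\Lambda,\kappa,m,\nu,C_1$, the mesh constants and the precision exponents. With unsuitable parameters, the procedure may fail to return anything.

Some of the parameters were obtained by compactness. We avoid having to know them by interleaving runs, as in Levin's universal search [23]. Fix an enumeration $\mathbf p_1,\mathbf p_2,\dots$ of all parameter lists.

1. Choose $\varepsilon_0\in M(a,b)$, piecewise constant on $\tau_0$. Set $l=1$.
2. For all $i,j\le l$, run $\mathcal P(\mathbf p_i,2^{-j})$ for at most $2^l$ operations.
3. Retain $\varepsilon_{l-1}$ and those outputs that belong to $M(a,b)$ and are piecewise constant on $\tau_l$.
4. Let $\varepsilon_l$ be a retained conductivity with the least value of $J_{4l}$.
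5. Increase $l$ by one and go to step 2.

*Proof of Theorem 1.* The cost bound follows from the limit in step 2 and the size of $\tau_{4l}$.

We first show that

$$|J_{4l}(\varepsilon)-J(\varepsilon)|\le C2^{-\beta_0l}\tag{18}$$

for every $\varepsilon\in M(a,b)$ that is piecewise constant on $\tau_l$. Interpolate a Lipschitz extension of $\Psi$ on $\tau_l$, and let $F$ be the rotated gradient $\nabla^\perp$ of the interpolant. Replacing (1) by (3) with this $F$ changes both the continuous and the discrete solution by $O(2^{-l/2})$. Lemma 3, with $n\simeq2^l$ and $h\simeq2^{-4l}$, now gives (18).

To prove (ii), enlarge $[a',b']$ slightly so that its endpoints are dyadic. Choose $\Lambda$ by Lemma 6, then $\kappa$ by Lemma 11, and then $m$ by Lemma 6. Together with the remaining constants, these form a list $\mathbf p_i$. By Lemmas 6, 7 and 11, for small $s$ the run $\mathcal P(\mathbf p_i,s)$ takes at most $Cs^{-C}$ operations and returns $\varepsilon\in M(a,b)$ with
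$$\sqrt{2J(\varepsilon)}\le\inf_{M(a',b')}\sqrt{2J}+Cs^{\alpha/2}.$$

Take $s=2^{-j}$ with $j=\lfloor cl\rfloor$, where $c>0$ is small. For large $l$, this run is completed in step 2 and its output is retained in step 3. Step 4 and (18) give (ii). The finitely many remaining values of $l$ are absorbed in $C$.

Truncating an element of $M(a,b)$ to $[a+t,b-t]$ changes $J$ by $O(t)$. Hence (ii) implies (i). Finally, $J$ is continuous on $M(a,b)$ in the $L^1$ topology by (A), so (i) implies (iii). □

**Remark 12.** After step 4, one may improve $\varepsilon_l$ by any $C2^{Cl}$ operations that do not increase $J_{4l}$ and keep it in $M(a,b)$ and piecewise constant on $\tau_l$. The proof is unchanged. In particular, line search iterations of the kind used in [8] can be inserted there.

## 8. CONCLUSIONS AND FURTHER STUDY

For a fixed number of piecewise linear Cauchy pairs on a convex polygon, we have obtained a finite element algorithm whose misfit converges to the global infimum over all measurable conductivities between given bounds. Relative to conductivities that keep a fixed distance from those bounds, the excess misfit decays algebraically in the total cost.

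The result concerns the value of $J$. We do not assert that the iterates converge, or that they approximate the conductivity that produced the data, which finitely many pairs need not determine. The exponent depends on $N$ and on the currents, and it comes from compactness arguments. The algorithm is a complexity result, and we have not implemented it.

It would be interesting to have an explicit exponent, and a rate relative to the infimum over the whole of $M(a,b)$. An extension to three dimensions would need new ideas, since both the unique continuation estimates and the logarithmic separators used here are planar.
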